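# Residual Chaos in Non-Normalized Iterative Tâtonnement

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paths of relative prices that non-normalized iterative tâtonnement can generate in $k$ rounds are counted up to a fixed resolution. In every economy the logarithm of their number is $O(\sqrt{k\log k})$, so the process has zero entropy. It is $O(\sqrt k)$ when excess demand is locally Lipschitz with the usual boundary behavior, equilibria are finite in number, and the bound on price changes is large enough. If continuous time tâtonnement is also structurally stable, the growth constant on this scale is found exactly. It equals $\sqrt{8I}$, where $I$ is an area under topological pressure curves of the continuous time process. The constant vanishes for two and three commodities and can be positive for four.

*Key words:* tâtonnement, normalization, chaos, entropy, topological pressure
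*JEL Classification:* C62, D51

## 1 Introduction

Discrete time tâtonnement with normalized prices can be chaotic in very simple economies, see Day and Pianigiani (1991), Bala and Majumdar (1992), and Goeree et al. (1998). Two commodities and Cobb-Douglas consumers suffice for positive topological entropy, which means that the number of distinguishable price paths grows exponentially with time; Uchiyama (2023) gives explicit parameter ranges. This paper asks how much of this complexity remains when prices are not normalized.

The question comes from Kitti (2005). He proves that the iteration $p\mapsto p+z(p)$, modified to keep prices positive and their changes bounded, converges under a strengthened revealed preference condition. He concludes by suggesting that normalization is the source of chaos. His theorems, however, concern economies in which the continuous time process is globally stable. They do not say whether chaos is absent elsewhere.

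We show that exponential complexity is absent in every economy, but that a weaker kind can remain. Its natural scale is $\exp(H\sqrt k)$, where $k$ is the number of rounds. The main result is a formula for $H$, valid when the continuous time process is structurally stable and the bound on price changes is large enough. If that process has a single chaotic basic set $\Lambda$, the formula reads
$$H^2=8\int_0^\infty \max\{P_\Lambda(\beta),0\}\,d\beta ,$$
where $P_\Lambda(\beta)$ is the topological pressure of $-\beta\|z\|^2$ on $\Lambda$. With several chaotic sets, $H$ also depends on the order in which prices can visit them.

The mechanism is Walras' law. Each round of disequilibrium raises the price level permanently, and a higher level slows every later movement of relative prices. Disequilibrium therefore costs more rounds the earlier it occurs. Counting paths under this constraint resembles counting the partitions of an integer, and the formula is an analogue of the growth rate $\exp(\pi\sqrt{2k/3})$ of Hardy and Ramanujan (1918).

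Several ingredients are known. Kitti notes the growth of the price level, and Arora et al. (2019) use the same effect as a step size rule in machine learning. Benaïm and Hirsch (1996) describe the limit sets of iterations with vanishing steps, and Barge and Swanson (1990) relate entropy to the number of approximate orbits. Stretched exponential orbit growth is the subject of de Carvalho (1997), see also Kanigowski et al. (2020). Vlatakis-Gkaragkounis et al. (2023) prove chaos for a learning rule whose steps are adaptive but do not vanish. To our knowledge, the number of paths has not been determined for an iteration whose steps shrink at a rate set by the path itself.

Section 2 describes the process and the way paths are counted. Section 3 gives the upper bounds. Section 4 gives the matching lower bound and examples. The lemmas are proved in the Appendix.

## 2 The Model

### 2.1 Excess Demand Function

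There are $n\ge2$ commodities, and $p>0$ means that all prices are positive. We use the following standard properties of an excess demand function $z$.

(P1) $z$ is continuous on $\{p>0\}$.
(P2) $p\cdot z(p)=0$.
(P3) $z(\alpha p)=z(p)$ for $\alpha>0$.
(P4) The components of $z$ are bounded from below.
(P5) If $p\to\bar p\ne0$ and $\bar p$ has zero components, then $\max\{z_j(p):\bar p_j=0\}\to\infty$.

Relative prices are points of $S=\{x>0:\|x\|=1\}$, where the norm is Euclidean. An equilibrium is a zero of $z$ in $S$. Throughout, $g=\|z\|^2$.

### 2.2 Price Adjustment Processes

By (P2), the continuous time process
$$\dot x=z(x)\tag{1}$$
moves on $S$. Its flow is denoted by $\varphi_t$ wherever $z$ is locally Lipschitz.

The iterative process of Kitti (2005) has an initial speed $\gamma=\gamma_{-1}>0$ and a bound $M>0$ on price changes. It is
$$p^{i+1}=p^i+\mu_i z(p^i),\tag{2}$$
where $\mu_i$ is determined in two steps.

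**Step 1** If $p^i+\gamma_{i-1}z(p^i)>0$, then $\gamma_i=\gamma_{i-1}$. Otherwise $\gamma_i$ is any positive number with $p^i+\gamma_i z(p^i)>0$.

**Step 2** $\mu_i=\min\{\gamma_i,M/\|z(p^i)\|\}$.

A *run* is any sequence obtained in this way. Put
$$r_i=\|p^i\|,\quad x^i=p^i/r_i,\quad \rho_i=r_i/\gamma_i,\quad \tau_i=\mu_i/r_i,\quad d_i=\tau_i\|z(x^i)\|.$$
Then (P2) and (P3) give
$$r_{i+1}^2=r_i^2(1+d_i^2),\qquad x^{i+1}=\frac{x^i+\tau_i z(x^i)}{\sqrt{1+d_i^2}},\qquad d_i=\min\Big\{\frac{\|z(x^i)\|}{\rho_i},\frac{M}{r_i}\Big\}.\tag{3}$$
In particular $\|x^{i+1}-x^i\|\le d_i$. Since $\gamma_i$ cannot increase, $\rho_i$ cannot decrease.

A run is *free* in round $i$ if $\mu_i=\gamma_i=\gamma_{i+1}$. In that case $\tau_i=1/\rho_i$ and $\rho_{i+1}-\rho_i=g(x^i)/(\rho_i+\rho_{i+1})$. Starting from a round $k_0$, define the *clock* $t_i=\sum_{k_0\le l<i}\tau_l$, and let $X(t)=x^i$ and $\rho(t)=\rho_i$ for $t_i\le t<t_{i+1}$. Suppose that $Z\le\rho(0)$. As long as the run is free and $\|z(x^i)\|\le Z$, summation gives
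$$i-k_0=\int_0^{t_i}\rho(t)\,dt,\qquad \frac{1}{2+Z/\rho(0)}\int_0^t g(X)\le\rho(t)\le\rho(0)+\frac12\int_0^t g(X).\tag{4}$$
For the lower estimate, note that $\rho_{i+1}\le\rho_i+Z$ and that the last, incomplete round contributes at most $Z^2/\rho(0)\le\rho(0)$ to the integral.

### 2.3 Counting Price Paths

Let $K$ be a compact set of positive price vectors. Let $N(k,\varepsilon,K)$ be the largest number of runs starting in $K$ such that the relative prices of any two of them differ by more than $\varepsilon$ in some round $i\le k$. All choices in Step 1 are allowed. The topological entropy of relative prices is $\sup_{K,\varepsilon}\limsup_k k^{-1}\log N(k,\varepsilon,K)$.

**Definition 1.** The upper and lower *growth constants* of the process (2) are
$$\overline H=\sup_{K,\varepsilon}\ \limsup_{k\to\infty}\frac{\log N(k,\varepsilon,K)}{\sqrt k},\qquad \underline H=\sup_{K,\varepsilon}\ \liminf_{k\to\infty}\frac{\log N(k,\varepsilon,K)}{\sqrt k}.$$
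When they agree, their value is denoted by $H$.

## 3 Complexity Analysis

We use two classical estimates for real functions on $[0,1]$ with the supremum norm. In both, $C$ is an absolute constant and $0<\xi\le1$.

- The absolutely continuous functions with $|f|\le1$ and $\int (f')^2\le1$ can be covered by $\exp(C/\xi)$ balls of radius $\xi$ (Birman and Solomjak, 1967).
- The concave 1-Lipschitz functions with $|f|\le1$ can be covered by $\exp(C/\sqrt\xi)$ such balls (Bronshtein, 1976).

The first estimate already excludes exponential complexity.

**Theorem 1.** *Let $z$ satisfy (P2) and (P3), and let $r=\min_{p\in K}\|p\|$. For $\varepsilon\le1$,*
$$\log N(k,\varepsilon,K)\le \frac{C_n}{\varepsilon}\Big(1+\sqrt{k\log(1+kM^2/r^2)}\Big),$$
*where $C_n$ depends only on $n$. In particular, relative prices have zero topological entropy.*

*Proof.* By (3), $\|x^{i+1}-x^i\|^2=2(1-r_i/r_{i+1})\le2\log(r_{i+1}/r_i)$, and $r_k^2\le r_0^2+kM^2$. The piecewise linear function with $f(i/k)=x^i$ therefore satisfies $\|f\|\le1$ and
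$$\int_0^1\|f'\|^2=k\sum_{i<k}\|x^{i+1}-x^i\|^2\le k\log(1+kM^2/r^2).$$
Rescale each component of $f$ and apply the estimate of Birman and Solomjak. □

### 3.1 Pressure and Complexity

A sharper bound requires information on the process (1). The first lemma controls both processes near the boundary of $S$.

**Lemma 1.** *Let $z$ be locally Lipschitz and satisfy (P1)–(P5). There are a compact set $Q\subset S$ and $\bar d>0$ with the following properties.*

*(a) If $x^a,\dots,x^b$ is part of a run, $d_i\le\bar d$ for $a\le i<b$, and $x^b\notin Q$, then $\sum_{a\le i<b}d_i\le1$ and $\|z(x^i)\|\ge1$ for $a\le i\le b$.*

*(b) Solutions of (1) exist for all $t\ge0$, and $\varphi_t(S)\subset Q$ for $t>1$.*

Hence $A=\bigcap_{t\ge0}\varphi_t(S)$ is a compact invariant subset of $Q$ that attracts $S$ uniformly. The conditions for the sharper bound are as follows.

(A1) $z$ is locally Lipschitz, satisfies (P1)–(P5), and has finitely many equilibria.
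(A2) $M>\gamma\max_A\|z\|$.

Condition (A2) says that the bound on price changes is not active on the attractor. It may be active elsewhere.

For a nonempty compact invariant set $\Lambda$ define the *pressure*
$$P_\Lambda(\beta)=\sup_m\Big\{h(m)-\beta\int g\,dm\Big\},\qquad\beta\ge0,$$
where $m$ ranges over the invariant probability measures of the flow on $\Lambda$ and $h(m)$ is the entropy of $\varphi_1$. This function is finite, nonincreasing and Lipschitz, and $P_\Lambda(0)$ is the topological entropy of the flow on $\Lambda$.

Write $G_T(y)=\int_0^Tg(\varphi_sy)\,ds$. Then $P_\Lambda(\beta)$ is the topological pressure of the map $\varphi_1|_\Lambda$ with potential $-\beta G_1$, see Bowen and Ruelle (1975). By the variational principle it can be computed from ergodic measures of $\varphi_1$, or as the growth rate of $\sum e^{-\beta G_T(y)}$ over separated orbit segments, see Walters (1982, Chapter 9).

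A *$\delta$-chain* is a sequence of at least two points with $\|y_{j+1}-\varphi_1y_j\|\le\delta$. We write $x\rightsquigarrow y$ if for every $\delta>0$ some $\delta$-chain in $A$ leads from $x$ to $y$. The next notion is that of Conley (1978).

**Definition 2.** A *Morse decomposition* is a finite family $\mathcal D$ of disjoint nonempty compact invariant subsets of $A$, with a partial order $\succeq$, such that

- every $x$ with $x\rightsquigarrow x$ lies in a member of $\mathcal D$;
- $\Lambda\succeq\Lambda'$ whenever $x\rightsquigarrow y$ for some $x\in\Lambda$ and $y\in\Lambda'$.

We define the *area* of $\mathcal D$ by
$$I(\mathcal D)=\sup\sum_{l=1}^q\int_{\beta_l}^{\beta_{l-1}}P_{\Lambda_l}(\beta)\,d\beta,\tag{5}$$
where the supremum is over all $q$, all $\Lambda_1\succeq\dots\succeq\Lambda_q$ in $\mathcal D$, and all numbers $\beta_0\ge\dots\ge\beta_q=0$. The family $\{A\}$ is always a Morse decomposition. Since $A$ contains an equilibrium, $P_A\ge0$, and the area of $\{A\}$ is $\int_0^\infty P_A$.

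**Theorem 2.** *Let (A1) and (A2) hold. Then $\log N(k,\varepsilon,K)=O(\sqrt k)$ for all $\varepsilon$ and $K$, and*
$$\overline H\le\sqrt{8I(\mathcal D)}$$
*for every Morse decomposition $\mathcal D$.*

Two more lemmas are needed. The first says that a run makes only a bounded number of visible moves before it begins to follow the flow.

**Lemma 2.** *Let (A1) and (A2) hold. Given $K$ and positive numbers $\varepsilon,\xi,T,R$, there is $B$ such that every run starting in $K$ has a round $k_0\le\infty$ with the following properties.*

*(a) The rounds $i<k_0$ split into at most $B$ intervals, on each of which the points $x^i$ form a set of diameter at most $\varepsilon$.*

*(b) For $i\ge k_0$ the run is free, $x^i\in Q$, and $\rho_i\ge R$.*

*(c) If $k_0<\infty$, then for each $t\ge0$ there is $y_t\in A$ with $\|X(t+s)-\varphi_sy_t\|\le\xi$ for $0\le s\le T$.*

**Lemma 3.** *Let $\mathcal D$ be a Morse decomposition. For all sufficiently small open neighborhoods $V_\Lambda\subset A$ of its members there are $\delta>0$ and $B'$ such that every $\delta$-chain in $A$ has at most $B'$ terms outside $\bigcup V_\Lambda$, and visits $V_\Lambda$ before $V_{\Lambda'}$ only if $\Lambda\succeq\Lambda'$.*

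*Proof of Theorem 2.* Fix $K$, $c>0$ and $\theta\in(0,1)$. Fix $\varepsilon$ so small that distinct equilibria are more than $4\varepsilon$ apart. Put $L=c\sqrt k$ and $Z=\max_Q\|z\|$. We attach to each run a code from which $x^0,\dots,x^k$ can be recovered within $2\varepsilon$. The number of codes then bounds $N(k,4\varepsilon,K)$.

We apply Lemma 2 with parameters $T,\xi,R$ that are chosen below and do not depend on $k$. Take $\alpha\in(0,1/2]$ with $4Z\alpha\le\varepsilon$, and require $R\ge\max\{1/\alpha,Z/\theta\}$. Then
$$\|X(t)-X(t')\|\le\varepsilon/2\quad\text{when }|t-t'|\le\alpha.\tag{6}$$
Consequently $X$ can be described within $\varepsilon$ on a unit interval by one of $C_1$ symbols, where $C_1$ does not depend on $T,\xi,R$.

*The beginning and the clock.* By Lemma 2(a), $k^{O(1)}$ codes suffice for $\min\{k_0,k\}$ and the rounds up to it. We may thus assume $k_0<k$. We also record $D=\lfloor t_k\rfloor$ and a description of $X$ on $[D,D+2]$.

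The increments $1/\rho_i$ of the clock are nonincreasing and at most $1/R$. After linear interpolation, $u\mapsto(R/k)\,t_{k_0+uk}$ is therefore concave and 1-Lipschitz on $[0,1]$. By Bronshtein's estimate, the numbers $t_i$, $i\le k$, can be specified within $\alpha$ by one of $\exp(C\sqrt{k/(R\alpha)})$ codes when $k$ is large. We require $R$ to be so large that this is at most $e^{\theta\sqrt k}$.

By (6), it remains to describe $X$ on $[0,D]$ within $\varepsilon$. From (4) we have the constraint
$$\int_0^D\frac{D-t}{L}\,g(X(t))\,dt\le\frac{(2+\theta)k}{L}.\tag{7}$$
Let $b>0$, let $T$ be a positive integer, and put $J=\min\{\lfloor D/T\rfloor,\lceil bL/T\rceil\}$. We call $[0,D-JT]$ the early part and $[D-JT,D]$ the late part.

*The early part.* If $J<\lceil bL/T\rceil$, this part is shorter than $T$ and a bounded number of codes suffices; we give them weight zero. Otherwise it consists of intervals $[D-s-1,D-s]$ with integers $s\ge bL$.

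Call such an interval *active* if somewhere on it $X$ is farther than $\varepsilon$ from every equilibrium. By (6), the integral of $g(X)$ over an active interval is at least some $c_1>0$ that does not depend on $T,\xi,R$. We record the active intervals and their symbols. On a maximal stretch of inactive intervals, $X$ stays within $\varepsilon$ of a single equilibrium, and the description of the following interval identifies it.

Give this record the weight $w'=\sum_{s\text{ active}}c_1s/L$. Summing over all records,
$$\sum e^{-w'}\le\prod_{s\ge bL}\big(1+C_1e^{-c_1s/L}\big)\le\exp\big(C_1e^{-c_1b}(1+L/c_1)\big)\le e^{\theta L},\tag{8}$$
where we now fix $b$ so large that the last inequality holds for all $L\ge1$.

*The late part.* Choose $\eta\le\varepsilon/3$ such that $|g(x)-g(y)|\le\theta/b^2$ for $x,y\in Q$ with $\|x-y\|\le3\eta$. Fix $T$ so large that each $\Lambda\in\mathcal D$ has a finite subset $F_\Lambda$ with two properties. Every orbit in $\Lambda$ stays within $\eta$ of an orbit from $F_\Lambda$ during $[0,T]$, and
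$$\sum_{y\in F_\Lambda}e^{-\beta G_T(y)}\le e^{T(P_\Lambda(\beta)+\theta/b)}\quad\text{for all }\beta\in[0,b].\tag{9}$$
Maximal separated sets have these properties for large $T$. The choice of $T$ is uniform in $\beta$ because the logarithms of both sides, divided by $T$, are $Z^2$-Lipschitz in $\beta$.

Take disjoint neighborhoods as in Lemma 3, so small that every orbit from $V_\Lambda$ stays within $\eta$ of an orbit in $\Lambda$ during $[0,T]$. Let $\xi=\min\{\eta,\delta/2\}$. The points $y_0,y_1,\dots$ of Lemma 2(c) then form a $\delta$-chain.

For $j=1,\dots,J$, give the block $[D-jT,D-(j-1)T]$ the label $\Lambda(j)$ if $y_{D-jT}\in V_{\Lambda(j)}$. At most $B'$ blocks have no label, and $\Lambda(j')\succeq\Lambda(j)$ for $j'>j$. Hence there are $k^{O(1)}$ possibilities for the labels together with a description of $X$ on the unlabeled blocks.

For each labeled block, record a point $u_j\in F_{\Lambda(j)}$ whose orbit stays within $3\eta$ of $X$ on the block. Put $b_j=(j-1)T/L\le b$ and $w''=\sum_j b_jG_T(u_j)$. For fixed labels, (9) gives
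$$\log\sum e^{-w''}\le T\sum_jP_{\Lambda(j)}(b_j)+\theta L+O(1)\le L\,(I(\mathcal D)+\theta)+O(1).\tag{10}$$
To see the second inequality, give each unlabeled block the label of a neighbor. The sum then changes by $O(1)$ and becomes $L$ times a Riemann sum, of mesh $T/L$, for one of the expressions in (5).

*The count.* By (7) and the choice of $\eta$, every code that occurs satisfies
$$w'+w''\le W:=(2+\theta)k/L+\theta L+O(1).$$
The number of pairs of records with this property is at most $e^W\sum e^{-w'}\sum e^{-w''}$. Using (8) and (10), and adding the other parts of the code, we obtain
$$\log N(k,4\varepsilon,K)\le\Big(\frac{2+\theta}{c}+c\,(I(\mathcal D)+3\theta)+\theta\Big)\sqrt k+O(\log k).$$
Let $\theta\to0$ and take the infimum over $c$. This gives $\overline H\le\sqrt{8I(\mathcal D)}$. Finally, (10) also holds with the finite number $bP_A(0)$ in place of $I(\mathcal D)$. Thus $\log N=O(\sqrt k)$ even when the area is infinite. □

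If the process (1) has zero entropy, then $P_A=0$ and the theorem gives $H=0$, whether or not prices converge. Flows in dimension one or two have zero entropy, see Young (1977). Hence under (A1) and (A2), $H=0$ in all economies with two or three commodities.

## 4 Complexity under Structural Stability

Structural stability is used here in the form of its usual characterization.

(A3) $z$ is continuously differentiable, and the flow of (1) satisfies Axiom A and the strong transversality condition.

We recall the consequences that we need, see Smale (1967) and Fisher and Hasselblatt (2019). The nonwandering set is a finite disjoint union of *basic sets*. Each is either a hyperbolic equilibrium or a transitive hyperbolic set without equilibria. Stable and unstable manifolds of orbits meet transversally. Write $\Lambda\succeq\Lambda'$ if $\Lambda=\Lambda'$ or some orbit tends to $\Lambda$ in the past and to $\Lambda'$ in the future. This is a partial order, and it makes the family $\mathcal B$ of basic sets a Morse decomposition.

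**Theorem 3.** *Let (A1)–(A3) hold. Then*
$$\underline H=\overline H=\sqrt{8I(\mathcal B)}<\infty,$$
*and this number is positive if and only if the process (1) has positive topological entropy.*

The lower bound is local, and we state it separately. Let $z(y)\ne0$. Let $\pi(y)$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal N_y=\{y,z(y)\}^\perp$, and put $\Psi_tv=\pi(\varphi_ty)D\varphi_t(y)v$ for $v\in\mathcal N_y$. This is the linear Poincaré flow.

**Definition 3.** A compact invariant set $\Gamma\subset S$ without equilibria is *transversal* if, for each $y\in\Gamma$, every vector of $\mathcal N_y$ is a sum $v^s+v^u$ of vectors in $\mathcal N_y$ with $\Psi_tv^s\to0$ and $\Psi_{-t}v^u\to0$ as $t\to\infty$.

A hyperbolic set without equilibria is transversal. So is a finite union of such sets together with finitely many transversal connecting orbits.

**Proposition 1.** *Let $z$ satisfy (P2) and (P3) and be continuously differentiable near a transversal set $\Gamma$, and let $M>\gamma\max_\Gamma\|z\|$. Let $\Lambda_1,\dots,\Lambda_q\subset\Gamma$ be nonempty compact invariant sets. Suppose that for $l\le l'$ and all $\delta>0$, a $\delta$-chain in $\Gamma$ leads from each point of $\Lambda_l$ to each point of $\Lambda_{l'}$. Then for all $\beta_0\ge\dots\ge\beta_q=0$,*
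$$\underline H^2\ge8\sum_{l=1}^q\int_{\beta_l}^{\beta_{l-1}}P_{\Lambda_l}(\beta)\,d\beta.$$

To prove this we must find runs that follow prescribed chains. This is a form of inverse shadowing, see Corless and Pilyugin (1995) and Han and Lee (2004). The Appendix proves the version needed here, in which the step size depends on the whole past of the run.

**Lemma 4.** *Let $z$, $\Gamma$ and $M$ be as in Proposition 1, and let $\eta>0$. If $\delta$ is small enough and $R$ is large enough, then for every $\delta$-chain $y_0,\dots,y_J$ in $\Gamma$ there are a run with $\gamma_0=\gamma$ and $\rho_0=R$, and times $0=s_0<\dots<s_J$, such that*
$$|s_{j+1}-s_j-1|\le\eta,\qquad \|X(s_j+s)-\varphi_sy_j\|\le\eta\quad(0\le s\le2).$$
*Here the clock starts at $k_0=0$, and the run is free up to clock time $s_J+2$.*

*Proof of Proposition 1.* We may assume that the sum of integrals is positive. Let $I'>0$ be smaller than this sum. Discard empty intervals and subdivide the others, repeating the sets $\Lambda_l$ accordingly. Let $\Delta_l$ and $\bar\beta_l$ be the length and midpoint of $[\beta_l,\beta_{l-1}]$.

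If the subdivision is fine enough, the variational principle gives $\varphi_1$-ergodic measures $m_l$ on $\Lambda_l$, with entropies $h_l$ and means $a_l=\int G_1\,dm_l>0$, such that $\sum\Delta_l(h_l-\bar\beta_la_l)>I'$. Put
$$E=\sum_l\Delta_lh_l,\qquad\kappa=\frac12\sum_l\Delta_l\bar\beta_la_l.$$
Then $E>I'+2\kappa\ge\sqrt{8I'\kappa}$. It is therefore enough to prove $\underline H\ge E/\sqrt\kappa$. Fix $\theta\in(0,1)$ and put $L=\sqrt{k/((1+\theta)\kappa)}$.

*Many chains.* We use the entropy formula of Katok (1980, Theorem 1.1). For an ergodic measure, consider the least number of orbit segments needed to approximate within $\sigma$ those starting in a set of measure at least $1/2$. The formula says that the lower exponential growth rate of this number tends to the entropy as $\sigma\to0$.

Apply it to sets on which the Birkhoff averages of $G_1$ converge uniformly. We obtain $\sigma>0$ such that, for large $L$, each $\Lambda_l$ contains at least $e^{L\Delta_l(h_l-\theta)}$ orbit segments of $\varphi_1$ with $\lfloor L\Delta_l\rfloor$ points and the following properties. Any two of them are somewhere more than $\sigma$ apart. Along each, all initial partial sums of $G_1-a_l$ are $o(L)$, uniformly.

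Let $Z$ bound $\|z\|$ near $\Gamma$, and take $\alpha\in(0,1/2]$ with $Z\alpha\le\sigma/2$. We shall choose, in this order and independently of $k$, a large integer $T$, a small $\eta\le1/5$, and numbers $\delta\le\eta$ and $R\ge Z/\eta$ as in Lemma 4.

Join one segment from each of $\Lambda_1,\dots,\Lambda_q$ by $\delta$-chains in $\Gamma$. By compactness the connecting chains can be taken of bounded length. At the cost of a bounded factor, we keep only combinations with the same connecting lengths. This gives a family $\mathcal Y$ of $\delta$-chains $y_0,\dots,y_J$ with $J=\beta_0L+O(1)$. Any two of them are somewhere more than $\sigma$ apart, and
$$\log|\mathcal Y|\ge L(E-\theta\beta_0)-O(1).\tag{11}$$
Continue each chain by a true orbit up to index $3J$, and assign to it a run by Lemma 4. All these runs start in one compact set $K$ that does not depend on $k$.

*The number of rounds.* From (4), Lemma 4, and summation by parts,
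$$\int_0^{s_J}\rho(t)\,dt=\frac12\sum_{j<J}(J-j)G_1(y_j)+O(\eta L^2)+o(L^2)=\big(\kappa+O(\eta)+o(1)\big)L^2.$$
For small $\eta$ and large $k$ this lies between $k/2$ and $k$. Since $\rho$ is nondecreasing and $2s_J\le s_{3J}$, it follows that
$$s_J\le t_k\le2s_J\le3J.\tag{12}$$
Thus each run traces its chain within $k$ rounds.

*Separation.* Different runs have different clocks, so separated chains need not give separated runs. Fix one of the runs, with relative prices $x^i$, path $X$ and clock $t_i$. We bound the number of chains $y'\in\mathcal Y$ whose runs stay within $\eta$ of $x^i$ for all $i\le k$.

For such a chain and for $j=0,T,2T,\dots$ with $j\le J$, let $i(j)$ be the round in progress at time $s'_j$ in the run of $y'$. By (12), $i(j)\le k$, so $\|y'_j-X(t_{i(j)})\|\le2\eta$. Record the integers $\lfloor t_{i(j)}/\alpha\rfloor$. They form a nondecreasing sequence of $\lfloor J/T\rfloor+1$ terms in $[0,3J/\alpha]$. The logarithm of the number of such sequences is $O((J/T+1)\log(T/\alpha))$. For a large fixed $T$ and all large $k$, this is at most $\theta L$.

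Suppose that $y'$ and $y''$ have the same record. For each recorded $j$, the points $y'_j$ and $y''_j$ lie within $2\eta$ of values of $X$ at two times less than $\alpha$ apart. By Lemma 4 they lie within $3\eta$ of points $u$ and $\varphi_su$, where $u\in\Gamma$ and $|s|<\alpha$. The orbits of $u$ and $\varphi_su$ remain within $Z\alpha\le\sigma/2$ of each other. If $\eta$ is small enough for the given $T$, the next $T$ terms of $y'$ and $y''$ stay within $\sigma/4$ of these orbits. The two chains are then everywhere within $\sigma$, so they coincide.

Each run is thus within $\eta$ of the runs of at most $e^{\theta L}$ chains. A greedy selection gives $N(k,\eta,K)\ge e^{-\theta L}|\mathcal Y|$. By (11),
$$\underline H\ge\frac{E-\theta\beta_0-\theta}{\sqrt{(1+\theta)\kappa}},$$
and we let $\theta\to0$. □

*Proof of Theorem 3.* The upper bound is Theorem 2. Consider a sum in (5) for $\mathcal B$. An equilibrium has pressure zero. Deleting its interval and shifting the higher intervals down does not decrease the sum, because pressures are nonincreasing. We may therefore assume that no $\Lambda_l$ is an equilibrium.

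Let $\Gamma$ consist of the sets $\Lambda_l$ and one connecting orbit for each pair of distinct consecutive sets. By (A3), $\Gamma$ is transversal. For $y\in\Gamma$ and large $t$, the points $\varphi_{jt/\lfloor t\rfloor}y$, $0\le j\le\lfloor t\rfloor$, form a $\delta$-chain from $y$ to $\varphi_ty$. Applied to dense orbits of the $\Lambda_l$ and to the connecting orbits, this gives the chains required in Proposition 1. Hence $\underline H^2\ge8I(\mathcal B)$.

On a basic set without equilibria, $P_\Lambda(\beta)\le P_\Lambda(0)-\beta\min_\Lambda g$, so the area is finite. It is positive exactly when some $P_\Lambda(0)$ is positive, and the largest of these numbers is the entropy of (1). □

Three features of the formula are worth noting. First, as long as (A2) holds, $H$ does not depend on $\gamma$ or $M$. For normalized processes, by contrast, the speed of adjustment decides whether chaos occurs.

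Second, the area does not depend on the size of the economy. Replacing $z$ by $cz$ replaces $P_\Lambda(\beta)$ by $cP_\Lambda(c\beta)$, which leaves (5) unchanged.

Third, with four commodities the criterion for positivity does not need structural stability.

**Proposition 2.** *Let $n=4$, let $z$ be twice continuously differentiable, and let (A1) and (A2) hold. If the process (1) has zero entropy, then $\overline H=0$. Otherwise $\underline H>0$.*

*Proof.* The first case follows from Theorem 2. In the second case the flow has an ergodic measure of positive entropy. Since $S$ is three-dimensional, Ruelle's inequality for the flow and its inverse shows that this measure has only one zero Lyapunov exponent. By Katok's (1980) theorem, extended to flows by Lian and Young (2012), a $C^2$ flow with such a measure has a suspended hyperbolic horseshoe $\Lambda$. Then $P_\Lambda(0)>0$, and Proposition 1 applies with $\Gamma=\Lambda$ and $q=1$. □

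### 4.1 Economies with Horseshoes

The symmetric Cobb-Douglas excess demand $z^0_j(p)=(p_1+\dots+p_n)/(np_j)-1$ satisfies $\sum_jz^0_j>0$ away from its equilibrium. Take a small closed spherical cap in $S$ centered at the equilibrium, and any smooth tangent field on the cap that points inward along its boundary. Join this field to $z^0$ in a thin collar, keeping $\sum_jz_j>0$ there. The homogeneous extension $z$ satisfies (P1)–(P5), and its attractor lies in the cap.

For $n\ge4$ the field may contain a suspended Smale horseshoe, and then Proposition 1 gives $\underline H>0$ for large $M$. By Debreu (1974), a continuous function satisfying (P2) and (P3) agrees on any compact subset of $S$ with the excess demand of an exchange economy. Since Proposition 1 is local, there are exchange economies with four commodities and $\underline H>0$. Thus Theorem 1 is sharp up to the factor $\sqrt{\log k}$.

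The field can also be chosen to satisfy (A3) and have positive entropy. Such fields are $C^0$-dense by de Oliveira (1976), and positivity of the entropy of a horseshoe survives small $C^0$ perturbations.

Multiplying $z$ by a positive function preserves (A3), and it can make $\|z\|$ equal to a constant $v$ on a basic set of entropy $h>0$. The pressure there is $h-\beta v^2$. If no other basic set has positive entropy, Theorem 3 gives
$$H=2h/v,$$
which is twice the entropy per unit of distance traveled by relative prices.

Suppose instead that there are exactly two basic sets of positive entropy, a slow one with $h=v=1$ and a fast one with $h=v=2$. Either alone would give $H=2$. If an orbit leads from the fast set to the slow one, (5) still gives $H=2$. If an orbit leads from the slow set to the fast one, then
$$I(\mathcal B)=\int_0^{1/3}(2-4\beta)\,d\beta+\int_{1/3}^1(1-\beta)\,d\beta=\frac23,\qquad H=\frac4{\sqrt3}.$$
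Prices generate more paths when the large excess demands, and the inflation they cause, come last.

## 5 Conclusion

Dropping normalization removes exponential complexity from iterative tâtonnement in every economy, which confirms Kitti's suggestion in a precise sense. Horseshoes of the continuous time process nevertheless survive on the scale $\exp(H\sqrt k)$. Under (A1)–(A3) the constant $H$ is given exactly by the pressure curves of the basic sets and the order between them.

Like topological entropy, $H$ counts paths from all initial prices, including those with a high price level, and does not describe a typical run. We have not determined $H$ in general without (A3), nor whether the logarithm in Theorem 1 is needed for continuous excess demand functions.

## Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* Let $\bar x$ be a boundary point of $S$, and let $\ell(x)$ be the sum of those $x_j$ for which $\bar x_j=0$. By (P2) and (P4), each $x_jz_j(x)$ is bounded from above on $S$. Hence the components $z_j$ with $\bar x_j>0$ are bounded near $\bar x$. By (P4) and (P5), there is $e\in(0,1)$ such that
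$$\|z(x)\|\ge1,\qquad\ell(z(x))\ge\|z(x)\|/2$$
for $x\in S$ in the open ball of radius $e$ around $\bar x$. If $x^i$ lies in this ball and $d_i$ is small, (3) gives $\ell(x^{i+1})\ge\ell(x^i)+d_i/4$. Take $\bar d\le e/4$ small enough for this.

Let $U=\{x:\|x-\bar x\|<e/4,\ \ell(x)<e/16\}$. Suppose that a part of a run with all $d_i\le\bar d$ ends at $x^b\in U$. If $x^{i+1},\dots,x^b$ lie in the ball, then $d_{i+1}+\dots+d_{b-1}\le4\ell(x^b)<e/4$, and so $\|x^i-\bar x\|<3e/4$. By backward induction the whole part lies in the ball, and $\sum d_i<1$. Cover the boundary of $S$ by finitely many sets $U$, take the smallest $\bar d$, and let $Q$ be the rest of $S$. This proves (a).

Along solutions of (1), $\dot\ell\ge\|\dot x\|/2$ in the ball. As above, an orbit segment that ends in $U$ lies in the ball and has length less than 1. Since $\ell$ increases along such a segment, no solution accumulates at $\bar x$ in forward time. Solutions therefore exist for all $t\ge0$. The speed in the ball is at least 1, so a segment that ends outside $Q$ lasts at most one unit of time. This proves (b). □

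*Proof of Lemma 2.* We may increase $R$. Below, "bounded" means bounded uniformly over runs starting in $K$.

For each $c>0$, the number of rounds with $d_i>c$ is bounded. Indeed, by (3) such a round requires $r_i<M/c$ and multiplies $r_i^2$ by more than $1+c^2$.

Let $k_1\le\infty$ be the first round with $\rho_i\ge R$. For $i<k_1$ we have $r_i\le\gamma R$, and hence
$$d_i\ge\min\{\|z(x^i)\|,M/\gamma\}/R.$$
Surround the equilibria by balls of diameter at most $\varepsilon$ with disjoint closures. Outside these balls $\|z\|$ is bounded away from zero, by (P1) and (P5). Thus only a bounded number of the points $x^i$, $i<k_1$, lie outside the balls, and only a bounded number of rounds lead from one ball to another. This gives the splitting in (a) for $i<k_1$.

Call a round *long* if $d_i>\bar d$. Let $k_2\ge k_1$ be the first index $b$, if there is one, such that either $\|z(x^b)\|<1$, or $\sum_{a\le i<b}d_i>1$ for some $a\ge k_1$ with no long round in $[a,b)$. The number of long rounds is bounded, so the path of relative prices between $k_1$ and $k_2$ has bounded length. It therefore splits into a bounded number of pieces of diameter at most $\varepsilon$. If $k_1$ or $k_2$ is infinite, put $k_0=\infty$.

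Otherwise $x^{k_2}\in Q$ by Lemma 1(a). If $R\ge\max_Q\|z\|/\bar d$, no round that starts in $Q$ with $\rho_i\ge R$ is long. Lemma 1(a) and induction now give $x^i\in Q$ for all $i\ge k_2$. For large $R$ we also have $x+z(x)/\rho>0$ for $x\in Q$ and $\rho\ge R$, so Step 1 makes no further changes. Hence $\mu_i$ is bounded away from zero. Since $r_i=O(\sqrt i)$, we get $\sum\tau_i=\infty$.

From $k_2$ on, $x^{i+1}=x^i+\tau_iz(x^i)+O(\tau_i^2)$ with $\tau_i\le1/R$. Given $\zeta>0$, choose $T_1$ such that $\varphi_{T_1}(S)$ lies within $\zeta$ of $A$. By Gronwall's inequality, for large $R$ the path started at $k_2$ satisfies
$$\|X(t+s)-\varphi_sX(t)\|\le\zeta\qquad(t\ge0,\ 0\le s\le T+T_1).$$
Let $k_0$ be the first round at which this clock has reached $T_1$. From then on the path stays within $2\zeta$ of $A$. For small $\zeta$ this gives (c). By (A2) it also gives $\gamma\|z(x^i)\|<M$, which completes (b). The path between $k_2$ and $k_0$ has bounded length, which completes (a). □

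*Proof of Lemma 3.* Suppose that for a fixed pair $\Lambda,\Lambda'$ and arbitrarily small $\delta$, a $\delta$-chain leads from the $\delta$-neighborhood of $\Lambda$ to that of $\Lambda'$. Limits of the endpoints give $x\in\Lambda$ and $y\in\Lambda'$ with $x\rightsquigarrow y$, so $\Lambda\succeq\Lambda'$. The assertion on the order therefore holds for all small neighborhoods and all small $\delta$.

Fix such neighborhoods. If no $\delta$ and $B'$ had the other property, there would be arbitrarily fine chains with arbitrarily many terms outside $\bigcup V_\Lambda$. By compactness, two of these terms would be arbitrarily close. In the limit we obtain $x\notin\bigcup V_\Lambda$ with $x\rightsquigarrow x$, a contradiction. □

*Proof of Lemma 4.* For $y\in\Gamma$ put $\Phi(y)=D\varphi_1(y)\pi(y)$. We first show that there is $C_0$ with the following property. For every sufficiently fine chain in $\Gamma$, there is a linear map $\mathcal G:(e_1,\dots,e_J)\mapsto(w_0,\dots,w_J)$ such that
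$$w_j-\Phi(y_{j-1})w_{j-1}=e_j,\qquad\max\|w_j\|\le C_0\max\|e_j\|.\tag{13}$$

Let $y\in\Gamma$ and $e\in\mathbb R^n$, and write $\pi(y)e=v^s+v^u$ as in Definition 3. Put $u_i=\Psi_iv^s$ for $i\ge0$ and $u_i=-\Psi_iv^u$ for $i<0$. Let $w_i=\Phi(\varphi_{i-1}y)u_{i-1}+\mathbf 1_{i=0}\,e$. Then $\pi(\varphi_iy)w_i=u_i$ for all $i$. Hence
$$w_i-\Phi(\varphi_{i-1}y)w_{i-1}=\mathbf 1_{i=0}\,e,\qquad w_i\to0\ \text{ as }|i|\to\infty.$$
Apply this to a basis and truncate. We obtain a finitely supported sequence of matrices $W_i$ with
$$\sum_i\|W_i-\Phi(\varphi_{i-1}y)W_{i-1}-\mathbf 1_{i=0}\,\mathrm{Id}\|<1/2.$$
This inequality persists when $\varphi_{i-1}y$ is replaced by $y_{j+i-1}$, where $(y_j)$ is any sufficiently fine two-sided chain in $\Gamma$ with $y_j$ near $y$. By compactness, finitely many sequences $(W_i)$ suffice for all of $\Gamma$. Let them be supported in $|i|<l$.

Extend the given chain in both directions by true orbits, and choose such a sequence $W^{(j)}$ for each $y_j$. Define
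$$(\mathcal We)_i=\sum_jW^{(j)}_{i-j}e_j,\qquad(\mathcal Lw)_i=w_i-\Phi(y_{i-1})w_{i-1},\qquad\mathcal E=\mathrm{Id}-\mathcal{LW}.$$
The operator $\mathcal E$ has bandwidth $l$ and norm at most $1/2$ on $\ell^1$. Thus $\mathcal E^m$ has bandwidth $ml$ and blocks of norm at most $2^{-m}$, so its norm on $\ell^\infty$ is at most $(2ml+1)2^{-m}$. It follows that $\mathcal W\sum_{m\ge0}\mathcal E^m$ is a right inverse of $\mathcal L$ on $\ell^\infty$, bounded uniformly over chains. Its restriction gives (13).

Next, multiply $z$ by a smooth homogeneous cutoff that equals 1 near $\Gamma$, so that it becomes a $C^1$ tangent field on the whole unit sphere. For a unit vector $u$, iterate $p\mapsto p+\gamma z(p)$ from $\gamma Ru$. Let $Y_u(t)$ interpolate the relative prices linearly in clock time, projected back to the sphere. Then $Y_u(t)$ is continuous in $(u,t)$ and differs from $X(t)$ by $O(1/R)$. By Gronwall's inequality,
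$$\|Y_u(t+s)-\varphi_sY_u(t)\|\le C_2/R\qquad(t\ge0,\ 0\le s\le3),\tag{14}$$
where $C_2$ does not depend on $u$ or $R$.

For $y\in\Gamma$ and a unit vector $y+v$, put $\lambda(y,v)=1-v\cdot z(y)/g(y)$. Since $D\varphi_1(y)z(y)=z(\varphi_1y)$ and $v\cdot y=O(\|v\|^2)$,
$$\varphi_{\lambda(y,v)}(y+v)=\varphi_1y+\Phi(y)v+o(\|v\|),$$
uniformly on $\Gamma$. Take $\xi$ so small that, for $\|v\|\le2\xi$, the remainder is at most $\xi/(4C_0)$ and $|\lambda-1|\le\min\{\eta,1/2\}$. Then require $\delta+C_2/R\le\xi/(4C_0)$.

For $a\in\mathbb R^n$ with $\|a\|\le\xi/2$, let
$$u=\pi(y_0)a+\sqrt{1-\|\pi(y_0)a\|^2}\;y_0.$$
Put $s_0=0$ and $v_j=Y_u(s_j)-y_j$, and let $s_{j+1}-s_j$ be $\lambda(y_j,v_j)$ truncated to $[1/2,3/2]$. Take a continuous $\chi$ with values in $[0,1]$ that equals 1 on $[0,\xi]$ and 0 on $[2\xi,\infty)$. Define
$$e_{j+1}=\chi(\|v_j\|)\,\big(v_{j+1}-\Phi(y_j)v_j\big).$$
These vectors depend continuously on $a$, and $\|e_j\|\le\xi/(2C_0)$. Hence $w=\mathcal Ge$ satisfies $\|w_j\|\le\xi/2$, and by Brouwer's theorem the map $a\mapsto w_0$ has a fixed point.

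At the fixed point, $\|v_0\|\le\xi$ and $\Phi(y_0)v_0=\Phi(y_0)w_0$. By (13) and induction, $v_j=w_j$ for all $j\ge1$. Thus $\|v_j\|\le\xi$ for all $j$. For small $\xi$ and large $R$, (14) gives the inequalities of the lemma. It also keeps the path so close to $\Gamma$ that the cutoff equals 1, prices stay positive, and $\gamma\|z\|<M$. Up to clock time $s_J+2$, the iteration is therefore a free run of the original process. □

## References

Arora, S., Li, Z., Lyu, K., 2019. Theoretical analysis of auto rate-tuning by batch normalization. International Conference on Learning Representations.

Bala, V., Majumdar, M., 1992. Chaotic tâtonnement. Economic Theory 2, 437–445.

Barge, M., Swanson, R., 1990. Pseudo-orbits and topological entropy. Proceedings of the AMS 109, 559–566.

Benaïm, M., Hirsch, M. W., 1996. Asymptotic pseudotrajectories and chain recurrent flows, with applications. Journal of Dynamics and Differential Equations 8, 141–176.

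Birman, M. Sh., Solomjak, M. Z., 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mathematics of the USSR-Sbornik 2, 295–317.

Bowen, R., Ruelle, D., 1975. The ergodic theory of Axiom A flows. Inventiones Mathematicae 29, 181–202.

Bronshtein, E. M., 1976. ε-entropy of convex sets and functions. Siberian Mathematical Journal 17, 393–398.

Conley, C., 1978. Isolated Invariant Sets and the Morse Index. American Mathematical Society, Providence.

Corless, R. M., Pilyugin, S. Yu., 1995. Approximate and real trajectories for generic dynamical systems. Journal of Mathematical Analysis and Applications 189, 409–423.

Day, R. H., Pianigiani, G., 1991. Statistical dynamics and economics. Journal of Economic Behavior and Organization 16, 37–84.

Debreu, G., 1974. Excess demand functions. Journal of Mathematical Economics 1, 15–21.

de Carvalho, M., 1997. Entropy dimension of dynamical systems. Portugaliae Mathematica 54, 19–40.

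de Oliveira, M. M. C., 1976. $C^0$-density of structurally stable vector fields. Bulletin of the AMS 82, 786.

Fisher, T., Hasselblatt, B., 2019. Hyperbolic Flows. European Mathematical Society.

Goeree, J. K., Hommes, C., Weddepohl, C., 1998. Stability and complex dynamics in a discrete tâtonnement model. Journal of Economic Behavior and Organization 33, 395–410.

Han, Y., Lee, K., 2004. Inverse shadowing for structurally stable flows. Dynamical Systems 19, 371–388.

Hardy, G. H., Ramanujan, S., 1918. Asymptotic formulae in combinatory analysis. Proceedings of the London Mathematical Society 17, 75–115.

Kanigowski, A., Katok, A., Wei, D., 2020. Survey on entropy-type invariants of sub-exponential growth in dynamical systems. arXiv:2004.04655.

Katok, A., 1980. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. Publications Mathématiques de l'IHÉS 51, 137–173.

Kitti, M., 2005. Convergence of non-normalized iterative tâtonnement. Working paper, Helsinki University of Technology.

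Lian, Z., Young, L.-S., 2012. Lyapunov exponents, periodic orbits, and horseshoes for semiflows on Hilbert spaces. Journal of the AMS 25, 637–665.

Smale, S., 1967. Differentiable dynamical systems. Bulletin of the AMS 73, 747–817.

Uchiyama, T., 2023. Odd period cycles and ergodic properties in price dynamics for an exchange economy. arXiv:2309.09176.

Vlatakis-Gkaragkounis, E. V., Metaxas, K., Flokas, L., Piliouras, G., 2023. Chaos persists in large-scale multi-agent learning despite adaptive learning rates. arXiv:2306.01032.

Walters, P., 1982. An Introduction to Ergodic Theory. Springer, New York.

Young, L.-S., 1977. Entropy of continuous flows on compact 2-manifolds. Topology 16, 469–471.
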